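\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathcal{E}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\LARGE\textsf{A sharp H\"older inequality for $\alpha$-products of convolution densities on abstract Wiener spaces}
\end{center}

\vspace*{.2in}

\begin{abstract}
The Wick product, and the $\alpha$-products with $\alpha<1$ which connect it to the point-wise product, satisfy no H\"older inequality unless they are smoothed by the Ornstein--Uhlenbeck semigroup. We show that the smoothing can be dropped when the factors are densities of convolution measures $\mu\star\nu$ with respect to the Gaussian measure $\mu$. For any number of factors with $\nu$ carried by the Cameron--Martin space, any bracketing and any positive integer $r$, we find all the exponents $p_i$ for which the $\Lp^r$ norm of the product is bounded by the product of the $\Lp^{p_i}$ norms. The result has the form of the Gaussian Brascamp--Lieb inequality, but the matrix in the role of the covariance may be indefinite. As a consequence, for ferromagnets with interaction $e^{\langle y,y'\rangle}$, the spectral radius can replace the maximum degree in the clique bound of Sah, Sawhney, Stoner and Zhao. We treat non-integer $r$ in dimension one and, in any dimension, for the Wick product of two factors when the smaller of their exponents is an integer. The general non-integer case is left open.
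\end{abstract}

\section{Introduction}

In 2011 Da Pelo, Lanconelli and Stan \cite{DLS1} obtained a H\"older inequality for the Wick product $\diamond$ on a Gaussian space $(W,\mu)$:
\[
\big\Vert\Gamma(1/\sqrt2)(f\diamond g)\big\Vert_r\leq\Vert f\Vert_p\Vert g\Vert_q,\qquad \frac{2}{r-1}=\frac1{p-1}+\frac1{q-1},
\]
where $\Gamma(e^{-\tau})$ is the Ornstein--Uhlenbeck semigroup at time $\tau$. They later introduced products $\circ_\alpha$, $0\leq\alpha\leq1$, which run from the Wick product to the point-wise one \cite{DLS2}, and proved that
\begin{equation}\label{smoothed}
\Big\Vert\Gamma\big(\sqrt{(1+\alpha)/2}\big)(f\circ_\alpha g)\Big\Vert_r\leq\Vert f\Vert_p\Vert g\Vert_q
\end{equation}
for suitably related exponents (\cite{DLS3}, \cite{DLS4}). For $\alpha<1$ the operator $\Gamma$ cannot be removed, whatever the exponents and even for non-negative functions. Indeed, if $f=1+\cos\langle\cdot,h\rangle$, then
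\[
f\circ_\alpha f=1+2\cos\langle\cdot,h\rangle+\tfrac12e^{-(1-\alpha)|h|^2}+\tfrac12e^{(1-\alpha)|h|^2}\cos\langle\cdot,2h\rangle,
\]
which is unbounded in $\Lp^1$ as $|h|\to\infty$.

In \cite{DLS3}, inequality \eqref{smoothed} is a tool for extending Beckner's inequality to convolution measures $\mu\star\nu$. The same paper observes that the densities $d(\mu\star\nu)/d\mu$, which we call \emph{convolution densities}, are stable under the Wick product: multiplying two of them amounts to convolving the measures $\nu$. On this cone, then, the Wick product is a function and not merely a distribution. This suggests a question.

\begin{quote}
\emph{Do $\alpha$-products of convolution densities satisfy a H\"older inequality with no smoothing, and if so for which exponents?}
\end{quote}

We answer it for the integral, and for every integer moment, of such a product. For two factors and an integer $r\geq2$, the inequality
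\begin{equation}\label{two}
\Vert\xi\circ_\alpha\eta\Vert_r\leq\Vert\xi\Vert_p\Vert\eta\Vert_q
\end{equation}
holds for all convolution densities if and only if
\begin{equation}\label{twocond}
p,q\geq r\qquad\mbox{and}\qquad(p-r)(q-r)\geq(r-1+\alpha)^2.
\end{equation}
For $\alpha=1$ this is H\"older's condition, and for $\alpha=0$ it reads $\frac1{r-1}\geq\frac1{p-1}+\frac1{q-1}$. At $r=1$ it becomes the condition in Nelson's hypercontractive estimate \cite{Nelson}.

A product of $n$ factors, with arbitrary brackets and parameters, is described by a symmetric matrix $A$ with zero diagonal. Its entry $a_{ij}$ is the parameter of the multiplication at which the $i$-th and $j$-th factors meet. In fact every symmetric matrix with zero diagonal and entries in $[0,1]$ defines a product $\Pi_A$. Our main result, Theorem \ref{main}, states that for measures $\nu_i$ on the Cameron--Martin space and any integer $r\geq1$,
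\begin{equation}\label{general}
\Vert\Pi_A(\xi_1,\dots,\xi_n)\Vert_r\leq\prod_{i=1}^n\Vert\xi_i\Vert_{p_i}
\end{equation}
holds for all choices of the factors if and only if
\begin{equation}\label{cond}
I+A+(r-1)J\leq\diag(p_1,\dots,p_n)
\end{equation}
as quadratic forms. Here $J$ is the matrix with all entries equal to one.

Two earlier theorems are close to this one. The first is the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}, a form of the Brascamp--Lieb inequality. If $I+A$ is positive semi-definite, it is the correlation matrix of standard Gaussian vectors $X_1,\dots,X_n$, and the integral of $\Pi_A$ equals $E\prod_i\xi_i(X_i)$. Their theorem then gives \eqref{general} for $r=1$, for arbitrary functions. However, the corresponding matrix is indefinite already for $\int(\xi_1\diamond\xi_2)\xi_3\,d\mu$, and for the $r$-th moment of $\xi\circ_\alpha\eta$ whenever $\alpha<1$ and $r\geq2$. No Gaussian vectors with these correlations exist. Theorem \ref{main} shows that, for convolution densities, the inequality survives nonetheless.

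The second is the bound of Sah, Sawhney, Stoner and Zhao \cite[Theorems 1.14 and 5.1]{SSSZ} for the partition function of a positive semi-definite spin model on a graph $G$ with degrees $d_i$:
\begin{equation}\label{sssz}
Z_G\leq\prod_iZ_{K_{d_i+1}}^{1/(d_i+1)},
\end{equation}
where $K_m$ is the complete graph. (Lee and Seo \cite{LS} recently proved the reverse bound, with the same exponents, for antiferromagnets.) For the interaction $e^{\langle y,y'\rangle}$, their bound is the case of \eqref{general} in which $r=1$, $A$ is the adjacency matrix of $G$ and $p_i=d_i+1$. From it one can deduce \eqref{two} for $\alpha=0$ and $p=q=2r-1$. For this interaction, which includes the ferromagnetic Ising and Potts models, we obtain the whole region of admissible real exponents instead of one of its boundary points, and we allow weighted edges. In particular $K_{m+1}$ maximizes $Z_G^{1/|V(G)|}$ among all graphs of \emph{spectral radius} at most $m$. We do not treat the more general interactions covered by \cite{SSSZ}.

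The scheme of our proof comes from \cite{SSSZ}: delete a vertex of largest degree, use H\"older's inequality to reduce to one edge, and conclude by log-convexity. To reach all exponents we weight the degrees by a Perron--Frobenius vector. The induction then passes through cliques with a non-integer number of vertices, whose role is played by the norms $\Vert\xi\Vert_p$. The new ingredients are the estimates for these norms in Propositions \ref{embedding} and \ref{edge}. They rest on a convexity argument which we take from Chen \cite{Chen} (see also Auffinger and Chen \cite{AC}).

Section 2 sets up the notation and defines $\Pi_A$. Section 3 proves the main theorem and its corollaries, and ends with two results for non-integer $r$. In dimension one, \eqref{general} is equivalent to \eqref{cond} for all real $r\geq1$. In any dimension, the sharp inequality for $f\diamond\xi$ holds when the exponent of the convolution density $\xi$ is an integer not exceeding that of $f$, and then $f$ may be an arbitrary function. We do not know whether \eqref{cond} is sufficient for every real $r$ in every dimension.

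\section{Framework}

We recall only what the proofs use. A general reference is Janson \cite{J}.

\subsection{Stochastic exponentials and convolution densities}

Let $(W,H,\mu)$ be an abstract Wiener space with $H\neq\{0\}$. We write $\langle h,k\rangle$ and $|h|$ for the inner product and norm of $H$, and $\langle w,h\rangle$ for the Gaussian variable associated with $h\in H$. For $0<p<\infty$ we set $\Vert f\Vert_p=(\int|f|^pd\mu)^{1/p}$ and $\Lp^p=\Lp^p(W,\mu)$. All exponents are finite.

For $h\in H$ let $T_hf=f(\cdot+h)$ and $\E(h)=\exp\{\langle\cdot,h\rangle-|h|^2/2\}$. Then
\begin{equation}\label{basic}
\int T_hf\,d\mu=\int f\,\E(h)\,d\mu,\qquad\Vert\E(h)\Vert_p=e^{(p-1)|h|^2/2},
\end{equation}
and $h\mapsto\E(h)$ is continuous from $H$ to each $\Lp^p$. For $0<\lambda\leq1$, $\Gamma(\lambda)$ is the symmetric Markov operator with $\Gamma(\lambda)\E(h)=\E(\lambda h)$. Nelson's theorem \cite{Nelson} states that
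\begin{equation}\label{nelson}
\Vert\Gamma(\lambda)f\Vert_u\leq\Vert f\Vert_v\qquad\mbox{if }v>1\mbox{ and }\lambda^2(u-1)=v-1.
\end{equation}

A \emph{convolution density} is a function $\xi\in\Lp^1$ such that $\xi\,d\mu=d(\mu\star\nu)$ for some non-zero finite positive measure $\nu$ on $W$. We do not normalize $\nu$. As noted in \cite{DLS3}, these functions are strongly positive in the sense of Nualart and Zakai \cite{NZ}. Let $\mathcal M$ be the set of non-zero finite positive Borel measures on $H$. By \eqref{basic}, each $\nu\in\mathcal M$ gives the convolution density
\[
\xi_\nu=\int_H\E(y)\,d\nu(y),
\]
a Bochner integral in $\Lp^1$. Translating $\xi_\nu$ tilts $\nu$:
\begin{equation}\label{tilt}
T_h\xi_\nu=\xi_{e^{\langle h,\cdot\rangle}\nu}.
\end{equation}

We call $\xi_\nu$ \emph{simple} if $\nu$ has finite support. Statements about simple densities involve finitely many Gaussian variables, so in proving them we may take $W=H=\R^d$. A general $\nu\in\mathcal M$ is reached in two steps.
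\begin{itemize}
\item[(a)] If $\nu$ is carried by a compact set $K$, take its images under finitely valued Borel maps $K\to K$ which converge uniformly to the identity. The resulting simple densities converge to $\xi_\nu$ in every $\Lp^p$.
\item[(b)] In general, restrict $\nu$ to increasing compact sets which exhaust its mass. The resulting densities increase to $\xi_\nu$.
\end{itemize}
Finally, let $\xi\in\Lp^p$, $p\geq1$, be any convolution density. Choose an orthonormal basis $(e_k)$ of $H$ contained in $W^*$ and put $\pi_dw=\sum_{k\leq d}\langle w,e_k\rangle e_k$. The conditional expectation of $\xi$ given $\pi_d$ is $\xi_{\nu\circ\pi_d^{-1}}$, and it converges to $\xi$ in $\Lp^p$. Hence \emph{every convolution density in $\Lp^p$ is an $\Lp^p$ limit of simple ones}.

\subsection{Iterated $\alpha$-products}

For $0<\alpha\leq1$ the product $f\circ_\alpha g$ of \cite{DLS2} is determined by
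\begin{equation}\label{defalpha}
\Gamma(\sqrt\alpha)(f\circ_\alpha g)=\Gamma(\sqrt\alpha)f\cdot\Gamma(\sqrt\alpha)g,
\end{equation}
and the Wick product $f\circ_0g=f\diamond g$ by
\begin{equation}\label{defwick}
\int(f\diamond g)\E(h)\,d\mu=\int f\E(h)\,d\mu\int g\E(h)\,d\mu,\qquad h\in H.
\end{equation}
In both cases
\begin{equation}\label{expo}
\E(y)\circ_\alpha\E(z)=e^{\alpha\langle y,z\rangle}\E(y+z).
\end{equation}

A \emph{coupling matrix} is a symmetric $n\times n$ matrix $A=(a_{ij})$ with zero diagonal and entries in $[0,1]$. For $\nu_1,\dots,\nu_n\in\mathcal M$ and $\xi_i=\xi_{\nu_i}$, put
\[
Z_A(\nu_1,\dots,\nu_n)=\int_{H^n}\exp\Big\{\sum_{i<j}a_{ij}\langle y_i,y_j\rangle\Big\}\prod_id\nu_i(y_i).
\]
When this is finite, the formula
\[
\Pi_A(\xi_1,\dots,\xi_n)=\int_{H^n}\E(y_1+\dots+y_n)\exp\Big\{\sum_{i<j}a_{ij}\langle y_i,y_j\rangle\Big\}\prod_id\nu_i(y_i)
\]
defines a convolution density with integral $Z_A$. For $n=2$ and $a_{12}=\alpha$ it equals $\xi_1\circ_\alpha\xi_2$. This follows from \eqref{expo} for simple densities, and the identities \eqref{defalpha} and \eqref{defwick} are preserved in the limits (a) and (b). By iteration, every bracketed product has the form $\Pi_A$. For example, $(\xi_1\circ_\alpha\xi_2)\circ_\beta\xi_3$ corresponds to $a_{12}=\alpha$ and $a_{13}=a_{23}=\beta$.

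For a positive integer $r$, let $A^{(r)}$ be the $rn\times rn$ coupling matrix with diagonal blocks $A$ and off-diagonal blocks $J$. For simple densities, \eqref{expo} with $\alpha=1$ gives
\begin{equation}\label{replica}
\Vert\Pi_A(\xi_1,\dots,\xi_n)\Vert_r^r=Z_{A^{(r)}}(\nu_1,\dots,\nu_n,\ \dots,\ \nu_1,\dots,\nu_n).
\end{equation}

\section{Main results}

The first ingredient is a convexity property of the norms of a convolution density. Convexity in $p$ is proved in \cite[Theorem 1]{Chen}, and the same argument allows a simultaneous change of $\nu$.

\begin{proposition}\label{convex}
Let $\nu\in\mathcal M$ have finite support $S\subset\R^d$. Then
\[
\Phi_\nu(p,V):=\log\Vert\xi_{e^V\nu}\Vert_p
\]
is jointly convex in $(p,V)\in(0,\infty)\times\R^S$.
\end{proposition}

\begin{proof}
The function $F(w,V)=\log\int e^{V(y)+\langle w,y\rangle-|y|^2/2}d\nu(y)$ is jointly convex, and Lipschitz in $w$. Let $B$ be a standard Brownian motion in $\R^d$. The Bou\'e--Dupuis formula \cite{BD}, in the form given for Lipschitz functions in \cite[Lemma 1]{Chen}, states that for $p>0$
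\[
\frac1p\log\int e^{pF(w,V)}d\mu(w)=\sup_uE\Big[F\Big(B_1+p\int_0^1u_t\,dt,\,V\Big)-\frac p2\int_0^1|u_t|^2dt\Big],
\]
where $u$ ranges over the square integrable progressively measurable processes. The left side is $\Phi_\nu(p,V)$. For each $u$, the expectation on the right is convex in $(p,V)$.
\end{proof}

The next estimate is H\"older's inequality when $s=1$. For $s>1$ it gives a sharp bound on the higher $\nu$-moments of the Gaussian averages of $f$.

\begin{proposition}\label{embedding}
Let $\nu\in\mathcal M$ have finite support, and let $u>1$ and $s\geq1$. For every non-negative $f\in\Lp^u$,
\[
\int\Big(\int T_yf\,d\mu\Big)^sd\nu(y)\leq\Vert f\Vert_u^s\,\Vert\xi_\nu\Vert_{1+\frac s{u-1}}.
\]
\end{proposition}

\begin{proof}
Assume $\Vert f\Vert_u=1$. Put $V(y)=\log\int f\E(y)\,d\mu$, so that the left side is $N=\int e^{sV}d\nu$. With $u'=1+\frac1{u-1}$, H\"older's inequality gives
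\[
N=\int f\,\xi_{e^{(s-1)V}\nu}\,d\mu\leq\exp\Phi_\nu\big(u',(s-1)V\big).
\]
Moreover $\Phi_\nu(1,sV)=\log N$ and
\[
\big(u',(s-1)V\big)=\frac1s\Big(1+\frac s{u-1},\,0\Big)+\frac{s-1}s\,(1,sV).
\]
Proposition \ref{convex} therefore yields
\[
\log N\leq\frac1s\log\Vert\xi_\nu\Vert_{1+\frac s{u-1}}+\frac{s-1}s\log N.
\]
Since $0<N<\infty$, the claim follows.
\end{proof}

We can now estimate the contribution of a single entry of a coupling matrix.

\begin{proposition}\label{edge}
Let $\xi=\xi_\nu$ and $\xi_0=\xi_{\nu_0}$ be simple. Let $0<a\leq1$, $\kappa>0$, $p_0>1$ and $a\kappa<p\leq\kappa p_0$. Then
\begin{equation}\label{edgeineq}
\int\left(\frac{\Vert T_{ay}\xi\Vert_{p-a\kappa}}{\Vert\xi\Vert_p}\right)^{(p_0-1)\kappa/a}d\nu_0(y)\leq\Vert\xi_0\Vert_{p_0}.
\end{equation}
\end{proposition}

\begin{proof}
Assume $\Vert\xi\Vert_p=1$. We first choose $\lambda\in[a,1]$ such that $b:=p-\lambda\kappa$ satisfies
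\begin{equation}\label{lambda}
0<\lambda b\leq(p_0-1)\kappa.
\end{equation}
If $p>\kappa$, then $\lambda=1$ works because $p\leq\kappa p_0$. Otherwise $a<p/\kappa\leq1$, and any $\lambda$ slightly smaller than $p/\kappa$ works.

By \eqref{tilt} and Proposition \ref{convex}, the function
\[
t\mapsto\log\Vert T_{ty}\xi\Vert_{p-t\kappa}=\Phi_\nu\big(p-t\kappa,\,t\langle y,\cdot\rangle\big)
\]
is convex on $[0,\lambda]$. It vanishes at $t=0$, so
\begin{equation}\label{slope}
\Vert T_{ay}\xi\Vert_{p-a\kappa}^{1/a}\leq\Vert T_{\lambda y}\xi\Vert_b^{1/\lambda}.
\end{equation}
Put $f=\Gamma(\lambda)(\xi^b)$. By \eqref{basic} and the symmetry of $\Gamma(\lambda)$,
\[
\int T_yf\,d\mu=\int\xi^b\,\E(\lambda y)\,d\mu=\Vert T_{\lambda y}\xi\Vert_b^b.
\]
Thus \eqref{slope} bounds the left side of \eqref{edgeineq} by
\[
\int\Big(\int T_yf\,d\mu\Big)^sd\nu_0(y),\qquad s=\frac{(p_0-1)\kappa}{\lambda b},
\]
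and $s\geq1$ by \eqref{lambda}. Since $\Vert\xi^b\Vert_{p/b}=1$ and $p/b-1=\lambda\kappa/b$, inequality \eqref{nelson} gives $\Vert f\Vert_u\leq1$ for $u=1+\kappa/(\lambda b)$. As $1+s/(u-1)=p_0$, Proposition \ref{embedding} completes the proof.
\end{proof}

These estimates lead to the main theorem.

\begin{theorem}\label{main}
Let $A$ be an $n\times n$ coupling matrix, $r$ a positive integer and $p_1,\dots,p_n\geq1$ real numbers. The following are equivalent.
\begin{itemize}
\item[(i)] The matrix $M:=\diag(p_1,\dots,p_n)-I-A-(r-1)J$ is positive semi-definite.
\item[(ii)] For all $\nu_1,\dots,\nu_n\in\mathcal M$ with $\xi_i=\xi_{\nu_i}\in\Lp^{p_i}$, the integral $Z_A(\nu_1,\dots,\nu_n)$ is finite and
\begin{equation}\label{mainineq}
\Vert\Pi_A(\xi_1,\dots,\xi_n)\Vert_r\leq\prod_{i=1}^n\Vert\xi_i\Vert_{p_i}.
\end{equation}
\end{itemize}
If (i) fails, then \eqref{mainineq} fails even with an arbitrary constant on the right.
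\end{theorem}

\begin{proof}
\emph{Necessity.} Fix a unit vector $h\in H$ and take $\xi_i=\E(m_ih)$ with $m\in\R^n$. By \eqref{basic}, the ratio of the left side of \eqref{mainineq} to the right side is $\exp\{-\frac12m^TMm\}$. This is bounded in $m$ only if (i) holds.

\medskip
\emph{Sufficiency.} We first prove the following claim by induction on $n$. For every coupling matrix $A$, every $x\in(0,\infty)^n$ and all simple $\xi_i=\xi_{\nu_i}$,
\begin{equation}\label{claim}
Z_A(\nu_1,\dots,\nu_n)\leq\prod_{i=1}^n\Vert\xi_i\Vert_{q_i},\qquad q_i:=1+\frac{(Ax)_i}{x_i}.
\end{equation}
For $n=1$ both sides equal the mass of $\nu_1$. For $n\geq2$, relabel the indices so that $q_nx_n=\max_iq_ix_i$, and put $\kappa_i=x_n/x_i$. Then
\begin{equation}\label{maxdeg}
q_i\leq\kappa_iq_n,\qquad i<n.
\end{equation}
Deleting the index $n$ from $A$ and $x$ changes $q_i$ into $q_i-a_{in}\kappa_i\geq1$. Fix $y_n=y$ and apply the induction hypothesis to the measures $e^{a_{in}\langle y,\cdot\rangle}\nu_i$, $i<n$. By \eqref{tilt},
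\[
Z_A\leq\prod_{i<n}\Vert\xi_i\Vert_{q_i}\cdot\int\prod_{i<n}g_i(y)\,d\nu_n(y),\qquad
g_i(y):=\frac{\Vert T_{a_{in}y}\xi_i\Vert_{q_i-a_{in}\kappa_i}}{\Vert\xi_i\Vert_{q_i}}.
\]
It remains to bound the last integral by $\Vert\xi_n\Vert_{q_n}$. Note that $g_i\equiv1$ if $a_{in}=0$. If this happens for every $i$, then $q_n=1$ and the integral equals $\Vert\xi_n\Vert_1$. Otherwise $q_n>1$, and the numbers
\[
\theta_i=\frac{a_{in}}{(q_n-1)\kappa_i}=\frac{a_{in}x_i}{(Ax)_n}
\]
sum to one. When $\theta_i>0$, condition \eqref{maxdeg} allows us to apply Proposition \ref{edge} with $(a,\kappa,p,p_0)=(a_{in},\kappa_i,q_i,q_n)$. Together with H\"older's inequality this gives
\[
\int\prod_{i<n}g_i\,d\nu_n\leq\prod_{i:\,\theta_i>0}\Big(\int g_i^{1/\theta_i}d\nu_n\Big)^{\theta_i}\leq\Vert\xi_n\Vert_{q_n},
\]
and \eqref{claim} is proved.

Now assume (i). The symmetric matrix $M$ has non-positive off-diagonal entries. Apply the Perron--Frobenius theorem to $cI-M$ with $c$ large. On each irreducible block, the smallest eigenvalue of $M$ has an eigenvector with positive entries, and this eigenvalue is non-negative. Joining these eigenvectors gives $x\in(0,\infty)^n$ with $(Mx)_i\geq0$ for all $i$, that is,
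\begin{equation}\label{perron}
1+\frac{(Ax)_i+(r-1)\sum_jx_j}{x_i}\leq p_i.
\end{equation}
Apply \eqref{claim} to $A^{(r)}$ and the vector $(x,\dots,x)$. The exponent attached to each of the $r$ copies of $\xi_i$ is the left side of \eqref{perron}. By \eqref{replica} and the monotonicity of $p\mapsto\Vert\xi_i\Vert_p$, we obtain \eqref{mainineq} for simple densities.

Both sides of \eqref{mainineq} converge in the approximation (a), so the inequality holds for compactly supported measures. In the approximation (b), the functions $\Pi_A$ increase and satisfy $Z_A\leq\Vert\Pi_A\Vert_r\leq\prod_i\Vert\xi_i\Vert_{p_i}$. Monotone convergence gives (ii).
\end{proof}

\begin{remark}
The bound $a_{ij}\leq1$ cannot be relaxed. Suppose $a_{12}=a>1$. Take $\nu_1=\nu_2=(1-\varepsilon)\delta_0+\varepsilon\delta_h$ and $\nu_i=\delta_0$ for $i\geq3$. As $\varepsilon\to0$,
\[
Z_A=1+\varepsilon^2\big(e^{a|h|^2}-1\big),\qquad
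\Vert\xi_1\Vert_p=1+\frac{p-1}2\,\varepsilon^2\big(e^{|h|^2}-1\big)+o(\varepsilon^2).
\]
Whatever the exponents, \eqref{mainineq} fails if $|h|$ is large and $\varepsilon$ is small. Thus, among non-negative parameters, the inequality can hold only in the range $0\leq\alpha\leq1$ of the $\alpha$-products.
\end{remark}

For two factors, the measures $\nu$ need not be carried by $H$.

\begin{corollary}\label{cortwo}
Let $0\leq\alpha\leq1$, let $r\geq2$ be an integer, and let $p,q$ satisfy \eqref{twocond}. If $\xi\in\Lp^p$ and $\eta\in\Lp^q$ are convolution densities, then $\xi\circ_\alpha\eta\in\Lp^r$ and \eqref{two} holds. Condition \eqref{twocond} is also necessary for \eqref{two} to hold for all such $\xi,\eta$.
\end{corollary}

\begin{proof}
Condition \eqref{twocond} is (i) for $n=2$ and $a_{12}=\alpha$, which proves necessity. For sufficiency choose simple $\xi_k\to\xi$ in $\Lp^p$ and $\eta_k\to\eta$ in $\Lp^q$. By Theorem \ref{main}, a subsequence of $\xi_k\circ_\alpha\eta_k$ converges weakly in $\Lp^r$ to some $F$ with $\Vert F\Vert_r\leq\Vert\xi\Vert_p\Vert\eta\Vert_q$. Since $p,q\geq2$, we can pass to the limit in \eqref{defalpha} or \eqref{defwick}, and we find $F=\xi\circ_\alpha\eta$.
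\end{proof}

For a finite simple graph $G$ with adjacency matrix $A$ and for $\nu\in\mathcal M$, write $Z_G=Z_A(\nu,\dots,\nu)$. A measure $\nu$ on $\{\pm\sqrt\beta\}$ gives the Ising ferromagnet, and a measure on $\{\sqrt\beta e_1,\dots,\sqrt\beta e_k\}$ gives the Potts ferromagnet. The weights of $\nu$ encode an arbitrary external field.

\begin{corollary}\label{spectral}
If $G$ has $n$ vertices and spectral radius $\lambda$, then $Z_G\leq\Vert\xi_\nu\Vert_{1+\lambda}^n$. In particular, for every integer $m\geq\lambda$,
\[
Z_G^{1/n}\leq Z_{K_{m+1}}^{1/(m+1)}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $r=1$ and $p_i=1+\lambda$. For the second claim, $\Vert\xi_\nu\Vert_{m+1}^{m+1}=Z_{K_{m+1}}$ by \eqref{replica} with one factor and the approximations (a) and (b).
\end{proof}

\begin{remark}
Let $\nu$ be the centered Gaussian measure on $\R$ with variance $s$. Then $Z_G$ is finite if and only if $\lambda s<1$, and $\xi_\nu\in\Lp^p$ if and only if $(p-1)s<1$. So the first bound in Corollary \ref{spectral} is finite exactly when $Z_G$ is. The right side of \eqref{sssz} is infinite as soon as $s\max_id_i\geq1$. For a star with $m^2$ leaves, these two thresholds are $s=1/m$ and $s=1/m^2$.
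\end{remark}

\subsection{Non-integer exponents and a Wick multiplier inequality}

The integrality of $r$ entered through \eqref{replica}. In dimension one a maximum principle replaces that identity. We use the FKG inequality \cite{FKG}: if a probability measure on a finite product of finite subsets of $\R$ has a positive log-supermodular density with respect to a product measure, then any two increasing functions have non-negative covariance.

\begin{theorem}\label{dimone}
If $W=H=\R$, then Theorem \ref{main} holds for every real $r\geq1$.
\end{theorem}

\begin{proof}
The proof of necessity and the final approximation are unchanged. So assume (i), fix a finite set $S\subset\R$, and consider measures $\nu_1,\dots,\nu_n$ carried by $S$. For $t\in[0,1]$, let $\xi_i^t$ be the density associated with the image of $\nu_i$ under $y\mapsto\sqrt t\,y$. Set
\[
\Pi^t=\Pi_A(\xi_1^t,\dots,\xi_n^t),\qquad
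D(t,\nu_1,\dots,\nu_n)=\log\Vert\Pi^t\Vert_r-\sum_i\log\Vert\xi_i^t\Vert_{p_i}.
\]
The function $D$ is continuous, vanishes at $t=0$, and is unchanged when any $\nu_i$ is multiplied by a positive constant. We must show that $D\leq0$. Suppose not. For small $\varepsilon>0$, the function $D-\varepsilon t$ then has a positive maximum on the compact set of all $t\in[0,1]$ and all probability measures $\nu_i$ on $S$. Fix a maximum point. There $t>0$ and
\begin{equation}\label{increase}
\partial_tD\geq\varepsilon.
\end{equation}

Write $\sigma=y_1+\dots+y_n$, and let $Q$ be the probability measure on $\R\times S^n$ proportional to
\[
\Pi^t(w)^{r-1}\,\E(\sqrt t\,\sigma)(w)\,\exp\Big\{t\sum_{i<j}a_{ij}y_iy_j\Big\}\,d\mu(w)\prod_id\nu_i(y_i).
\]
Let $R=E_Q[\sigma\,|\,w]$, so that $\partial_w\log\Pi^t=\sqrt t\,R$. Gaussian integration by parts gives $E_Q[w\sigma]=\sqrt t\,E_Q[\sigma^2+(r-1)R^2]$. Hence
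\begin{align}
2\,\partial_t\log\Vert\Pi^t\Vert_r&=E_Q\Big[\sum_{i\neq j}a_{ij}y_iy_j+\frac{w\sigma}{\sqrt t}-\sigma^2\Big]\nonumber\\
&=\sum_{i\neq j}a_{ij}E_Q[y_iy_j]+(r-1)E_Q[R^2].\label{dt}
\end{align}
Next replace each $\nu_i$ by $e^{\tau V_i}\nu_i$ and put $V=\sum_iV_i(y_i)$. At $\tau=0$,
\begin{equation}\label{dtau}
\begin{aligned}
\partial_\tau\log\Vert\Pi^t\Vert_r&=E_QV,\\
\partial_\tau^2\log\Vert\Pi^t\Vert_r&=\Var_QV+(r-1)\Var_Q\big(E_Q[V\,|\,w]\big).
\end{aligned}
\end{equation}
The same formulas, with one factor and with $p_i$ in place of $r$, apply to $\log\Vert\xi_i^t\Vert_{p_i}$. Denote the corresponding objects by $Q_i$ and $R_i$.

At the maximum, $\partial_\tau D=0$ for every choice of the $V_i$. By \eqref{dtau}, $y_i$ therefore has the same law under $Q$ and under $Q_i$. Let $m_i$ be its mean, and let $c_{ij}$ be the covariance of $y_i$ and $y_j$ under $Q$. Taking $V_i(y)=y$ for all $i$, the condition $\partial_\tau^2D\leq0$ becomes
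\[
\sum_{i\neq j}c_{ij}+(r-1)\Var_QR-\sum_i(p_i-1)\Var_{Q_i}R_i\leq0.
\]
Since $E_QR=\sum_im_i$ and $E_{Q_i}R_i=m_i$, formula \eqref{dt} and (i) now give
\begin{align}
2\,\partial_tD&=\sum_{i\neq j}a_{ij}c_{ij}+(r-1)\Var_QR-\sum_i(p_i-1)\Var_{Q_i}R_i-m^TMm\nonumber\\
&\leq-\sum_{i\neq j}(1-a_{ij})\,c_{ij}.\label{last}
\end{align}

By \eqref{basic}, the density of $(y_1,\dots,y_n)$ under $Q$ with respect to $\prod_i\nu_i$ is proportional to
\[
\exp\Big\{t\sum_{i<j}a_{ij}y_iy_j\Big\}\int\Pi^t(w+\sqrt t\,\sigma)^{r-1}d\mu(w).
\]
The function $\Pi^t$ is log-convex and $r\geq1$, so the integral is log-convex in $\sigma$. A convex function of $y_1+\dots+y_n$ is supermodular, and so is each $a_{ij}y_iy_j$. The FKG inequality thus gives $c_{ij}\geq0$. By \eqref{last}, $\partial_tD\leq0$, which contradicts \eqref{increase}.
\end{proof}

Our last result holds on every abstract Wiener space and allows non-integer $r$. It also shows that, in a range of exponents, only one of the two factors has to be a convolution density.

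\begin{theorem}\label{multiplier}
Let $q\geq2$ be an integer, let $p\geq q$ be real, and define $r$ by
\[
\frac1{r-1}=\frac1{p-1}+\frac1{q-1}.
\]
For every convolution density $\xi\in\Lp^q$ and every $f\in\Lp^p$, one has $f\diamond\xi\in\Lp^r$ and
\[
\Vert f\diamond\xi\Vert_r\leq\Vert f\Vert_p\Vert\xi\Vert_q.
\]
The exponent $r$ cannot be increased.
\end{theorem}

\begin{proof}
Optimality follows by testing on stochastic exponentials, as in Theorem \ref{main}. By the weak compactness argument of Corollary \ref{cortwo}, we may assume that $W=\R^d$, that $f$ is bounded and that $\xi=\xi_\nu$ is simple. From \eqref{basic} and \eqref{defwick},
\begin{equation}\label{shift}
G:=f\diamond\xi=\int\E(y)\,T_{-y}f\,d\nu(y).
\end{equation}
In particular we may assume $f\geq0$, and $T_hG=T_hf\diamond T_h\xi$ for all $h$.

Fix $\kappa\geq1$. We prove the inequality by induction on $q\geq1$, with
\[
p=1+\kappa(q-1),\qquad r=1+\frac{\kappa}{\kappa+1}(q-1).
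\]
This covers all the exponents in the statement. For $q=1$ we have $p=r=1$, and equality holds. Let $q\geq2$. The exponents at the previous step are $q-1$, $p-\kappa$ and
\[
\tilde r=1+\frac\kappa{\kappa+1}(q-2)=\frac{(r-1)p}{p-1}.
\]
We use in turn \eqref{shift}, H\"older's inequality for $\mu$, the induction hypothesis, and H\"older's inequality for $\nu$:
\begin{align*}
\Vert G\Vert_r^r&=\iint f\,(T_yG)^{r-1}\,d\mu\,d\nu(y)
\leq\Vert f\Vert_p\int\Vert T_yG\Vert_{\tilde r}^{r-1}d\nu(y)\\
&\leq\Vert f\Vert_p\int\Vert T_yf\Vert_{p-\kappa}^{r-1}\Vert T_y\xi\Vert_{q-1}^{r-1}\,d\nu(y)\\
&\leq\Vert f\Vert_p\Big(\int\Vert T_yf\Vert_{p-\kappa}^{p-1}d\nu(y)\Big)^{\frac{r-1}{p-1}}
\Big(\int\Vert T_y\xi\Vert_{q-1}^{q-1}d\nu(y)\Big)^{\frac{r-1}{q-1}}.
\end{align*}
By \eqref{basic}, the second integral in the last line equals $\Vert\xi\Vert_q^q$. For the first, apply Proposition \ref{embedding} to $f^{p-\kappa}$ with $u=p/(p-\kappa)$ and $s=(p-1)/(p-\kappa)\geq1$. Since $1+s/(u-1)=q$, that integral is at most $\Vert f\Vert_p^{p-1}\Vert\xi\Vert_q$. The total power of $\Vert f\Vert_p$ is $r$, and that of $\Vert\xi\Vert_q$ is $\frac{r-1}{p-1}+q\,\frac{r-1}{q-1}=r$.
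\end{proof}

\begin{remark}
We have not proved Theorem \ref{main} for all real $r$ when $\dim H\geq2$. The proof of Theorem \ref{dimone} would need the cross-covariance of $y_i$ and $y_j$ to have non-negative trace, and the FKG inequality does not provide this. For a general non-integer $r$, Theorem \ref{main} gives \eqref{mainineq} under condition \eqref{cond} with $\lceil r\rceil$ in place of $r$.
\end{remark}

\end{document}
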